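\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptions}{Model Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ind}{\mathbb{I}}

\title{The Optimal Misclassification Exponent in Choice-Based\\
Preference Learning, and How Far Entropy Pursuit Falls Short}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user with an unknown linear utility on $\R^d$ answers $K$ adaptively
chosen $m$-way choice questions through a noisy channel. Pallone,
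Frazier and Henderson studied a greedy policy, entropy pursuit, that is
optimal for posterior entropy, and left open how small the
misclassification error can be made. We determine this error up to a
factor polynomial in $K$. For every nonsingular admissible channel and
all sufficiently large $d$, the Bayes-optimal error is
$\exp(-K E_0(1/(d-1))+O(\log K))$, where $E_0$ is Gallager's function.
For pairwise comparisons with symmetric noise, $d\ge14$ suffices at
every noise level. The optimum is attained by pursuing R\'enyi entropy
of order $(d-1)/d$ in random directions. For symmetric noise we also
find the exact exponent of Shannon entropy pursuit in random
directions. This policy has the best possible almost sure rate, yet its
expected error is exponentially larger than the optimum. The gap between
the two exponents is asymptotic to $V/(2d^3)$, where $V$ is the channel
dispersion.
\end{abstract}

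\section{Introduction}

An adaptive questionnaire learns a user's preferences by repeatedly
showing a few alternatives and recording which one she picks. Such
questionnaires are standard in conjoint analysis \citep{toubia2004}. A
common design rule is to ask the question with the largest expected
information gain \citep{houlsby2011,canal2019,nadagouda2026}.
\citet{pallone2017} call this rule \emph{entropy pursuit}. For a linear
utility and a fixed noise channel, they prove that no policy lowers
posterior entropy faster than the channel capacity. They also give
conditions under which entropy pursuit achieves this rate.

The purpose of the questionnaire, however, is to predict future
choices, and low entropy does not guarantee good predictions. A policy
can collect information at capacity while refining only one coordinate
of the utility. \citet{pallone2017} therefore also consider
\emph{misclassification error}, the probability of mispredicting the
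user's choice on a random new question. They describe the optimal
policy for this metric as intractable in practice, and ask how far a
myopic policy is from it. Their lower bound, from Fano's inequality,
becomes negative after a bounded number of questions. Their evidence
that entropy pursuit performs well on this metric is numerical. The
present paper finds the optimal exponent of misclassification error, a
policy that attains it, and the exponent of entropy pursuit.

Exponential decay has long been known for one-dimensional search. The
probabilistic bisection scheme of \citet{horstein1963} minimizes
entropy \citep{jedynak2012}, achieves capacity \citep{shayevitz2011},
and has exponentially small expected error \citep{waeber2013}.
\citet{burnashev1974} obtained an explicit exponential bound for a
discretized version. In higher dimensions, \citet{nowak2011} and
\citet{chen2017} learn halfspaces from noisy queries at exponential
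rates whose constants are not sharp. \citet{zhou2021} give precise
bounds at a fixed error probability when queries may be arbitrary sets.
Expected error is a different quantity, because it is dominated by the
exponentially rare users whose responses are unusually noisy.

The closest work on expected error comes from information theory. The
function $E_0$ of \citet{gallager1968} limits how fast a channel can
reduce R\'enyi entropy \citep{arimoto1977,arikan1996}, even with
feedback \citep[see][]{bunte2014}. It also appears in the
uncertainty-focusing bound of \citet{sahai2008}. \citet{merhav2014}
uses it to bound the moments of the error in transmitting a parameter
without feedback, and shows that his bounds are tight in the limits of
very small and very large moments. Our lower bound adapts this line of
argument. The main work is the matching upper bound. The policy may use
only the convex cones produced by choice questions, and it cannot spend
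a positive fraction of its questions on checking earlier answers. We
show that questions in random directions perform this check at no cost.

Our policy combines three existing devices: the planar fans of
\citet{pallone2017}, a tempered Bayesian update as in
\citet{burnashev1974}, and a random shift of the thresholds, related to
those of \citet{li2015} and \citet{shayevitz2016}. The contributions
are as follows.
\begin{itemize}
\item Section~\ref{sec:renyi} shows that every policy has
misclassification error at least
$cK^{-1/(d-1)}\exp(-KE_0(1/(d-1)))$ after $K$ questions, in every
dimension $d\ge2$.

\item Section~\ref{sec:selection} defines pursuit policies in random
directions and shows that the information they collect concentrates the
posterior in space.

\item Section~\ref{sec:error} proves the main result,
Theorem~\ref{thm:main}. R\'enyi entropy pursuit meets the lower bound up
to a polynomial factor once $d$ exceeds a threshold that depends on the
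channel. For pairwise comparisons with symmetric noise, $d\ge14$ is
enough.

\item Section~\ref{sec:compare} computes the exponent of Shannon entropy
pursuit under symmetric noise. It is strictly below the optimum, by a
relative amount of order $d^{-2}$.
\end{itemize}

\section{Problem Specification}\label{sec:spec}

We use the model of \citet{pallone2017}. Alternatives belong to a set
$\X\subset\R^d$ with $d\ge2$, and the user has a linear classifier
$\theta$. Only its direction matters, so we take $\theta$ on the unit
sphere $\Sph$. Densities are relative to the uniform probability measure
$\lambda$ on $\Sph$, and we use one symbol for a density and its
measure. Logarithms are natural.

A question is a list $(x^{(1)},\dots,x^{(m)})\in\X^m$. It assigns to
$\theta$ the \emph{label} $z$ that maximizes $\theta^Tx^{(z)}$, with
ties going to the smallest index. Given the label, the user responds
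$y\in\{1,\dots,m\}$ with probability $P_{zy}$, independently of all
else. Questions are numbered $k=0,1,\dots$. A policy chooses each one
from the history and its own randomization. We write $z_k$ and $y_k$
for the label and response at question $k$, and $p_k$ for the posterior
after $k$ responses.

After $K$ responses, an independent random evaluation question with $n$
alternatives is drawn. The misclassification error $\Err_K^\pi$ of a
policy $\pi$ is the probability that the Bayes prediction of its label
is wrong. Let $\Err_K^*=\inf_\pi\Err_K^\pi$. Let $e(\theta,\theta')$ be
the probability that the evaluation question gives $\theta$ and
$\theta'$ different labels.

\begin{assumptions}
Throughout the paper:
\begin{itemize}
\item the set $\X$ has nonempty interior;
\item the matrix $P$ is nonsingular and admissible, meaning that its
capacity $C$ is achieved by a strictly positive input distribution
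$u_*$;
\item the prior density $p_0$ is bounded above and away from zero;
\item the ratio $e(\theta,\theta')/|\theta-\theta'|$ is bounded above
and away from zero.
\end{itemize}
\end{assumptions}

The first two conditions come from \citet{pallone2017}. The second holds
for their symmetric channel, $P_{zy}=\alpha\ind(y=z)+(1-\alpha)/m$ with
$0<\alpha\le1$. The third holds for the direction of any nondegenerate
normal vector. The fourth holds for pairwise evaluation questions whose
difference vector has a direction with density bounded above and below.
It also holds for $n\ge2$ independent standard normal alternatives. In
that case $e$ is a continuous, subadditive function of the angle that
vanishes only at zero, and a union bound over pairs gives the upper
bound.

We fix the notation
\[
D=d-1,\qquad \rho=\frac1{d-1},\qquad a=\frac{1}{1+\rho}=\frac{d-1}{d}.
\]
The letter $c$ denotes a positive constant that may change between
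occurrences. Unless stated otherwise, it may depend on the model,
including $d$, but not on $K$ or on the times and scales under
discussion. We write $x\lesssim y$ if $x\le K^c y$ for all large $K$.

The first lemma reduces misclassification error to the \emph{spread}
$\sigma(p)=\iint|\theta-\theta'|\,p(d\theta)\,p(d\theta')$.

\begin{lemma}\label{lem:spread}
For every policy,
$c^{-1}\E\sigma(p_K)\le\Err_K^\pi\le c\,\E\sigma(p_K)$. Moreover,
$\Err_K^\pi\le c\,\E|\theta-\hat\theta|$ for every estimate
$\hat\theta\in\Sph$ computed from the history, possibly with
randomization.
\end{lemma}
\begin{proof}
Given the history and the evaluation question, let $b_i$ be the
posterior probability of label $i$. The conditional error
$1-\max_ib_i$ lies between $\frac12(1-\sum_ib_i^2)$ and
$1-\sum_ib_i^2$. The average of $1-\sum_ib_i^2$ over the evaluation
question is $\iint e\,dp_K\,dp_K$, which gives the first claim.
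Predicting the label of $\hat\theta$ has error
$\E e(\theta,\hat\theta)$, which gives the second.
\end{proof}

\section{Posterior R\'enyi Entropy}\label{sec:renyi}

For a density $p$, let $\|p\|_a=(\int p^a\,d\lambda)^{1/a}$. Its
logarithm is $\rho$ times the R\'enyi entropy of order $a$. The order is
chosen so that $\|p\|_a$ scales like a length: it is comparable to $r$
when $p$ is uniform on a cap of radius $r$. For a distribution $w$ on
labels, define
\[
G(w)=\sum_y\Big(\sum_zw_zP_{zy}^a\Big)^{1/a},\qquad
G=\min_wG(w),\qquad E_0(\rho)=-\log G.
\]
This $E_0$ is Gallager's function. The next result is the R\'enyi
counterpart of the entropy identity of \citet{pallone2017}.

\begin{lemma}\label{lem:identity}
Let $w$ be the label distribution of question $k$ under the density
proportional to $p_k^a$. Given the history and the question, the
expectation of $\|p_{k+1}\|_a$ is $G(w)\|p_k\|_a$. Hence
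$\E\|p_K\|_a\ge G^K\|p_0\|_a$ for every policy.
\end{lemma}
\begin{proof}
Let $z(\theta)$ be the label of $\theta$. By Bayes' rule and
homogeneity, the expectation equals
\[
\sum_y\big\|p_k\,P_{z(\cdot)y}\big\|_a
=\sum_y\Big(\sum_zP_{zy}^a\int_{z(\theta)=z}p_k^a\,d\lambda\Big)^{1/a}
=G(w)\|p_k\|_a.\qedhere
\]
\end{proof}

\subsection{Lower Bound on Misclassification Error}

\begin{theorem}\label{thm:lower}
For every $d\ge2$ and $K\ge1$, we have $\Err_K^*\ge cK^{-\rho}G^K$.
\end{theorem}
\begin{proof}
Fix a density $p$, a point $x\in\Sph$ and an integer $J\ge1$. Split
$\Sph$ into the shells $A_j=\{2^{-j}<|\theta-x|\le2^{1-j}\}$ for
$0\le j<J$, and the remaining cap $A_J$. We have
$\lambda(A_j)\le c2^{-jD}$ and $D(1-a)=a$. H\"older's inequality gives
\[
\int_{A_j}p^a\,d\lambda\le\lambda(A_j)^{1-a}p(A_j)^a
\le c\big(2^{-j}p(A_j)\big)^a.
\]
Summing and applying H\"older's inequality again, we obtain
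\[
\|p\|_a\le c(J+1)^\rho\Big(\int|\theta-x|\,p(d\theta)+2^{-J}\Big).
\]
Take $p=p_K$, average over $x$ drawn from $p_K$, and use
Lemma~\ref{lem:identity}. This yields
$\E\sigma(p_K)\ge c(J+1)^{-\rho}G^K-2^{-J}$ for every policy. Now let
$J$ be a sufficiently large multiple of $K$ and apply
Lemma~\ref{lem:spread}.
\end{proof}

\subsection{The Working Channel}\label{subsec:working}

Lemma~\ref{lem:identity} suggests a greedy policy. Fix a minimizer $u$
of $G(\cdot)$, and ask questions whose labels have distribution $u$
under the tempered posterior $q_k\propto p_k^a$. To analyze this policy,
we view $q_k$ as the exact posterior for another channel. Set
\begin{equation}\label{eq:tilt}
v_y=\sum_zu_zP_{zy}^a,\qquad Q_{zy}=P_{zy}^a\,v_y^\rho/G.
\end{equation}

\begin{lemma}\label{lem:tilt}
As $d\to\infty$, we have $(u,Q)\to(u_*,P)$. Whenever $u>0$, the matrix
$Q$ is stochastic, and $q_k$ is the posterior obtained from the prior
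$q_0$ and the channel $Q$. With $\bar Q_y=\sum_zu_zQ_{zy}$, we also have
\begin{equation}\label{eq:change}
P_{zy}=G\,Q_{zy}\,(Q_{zy}/\bar Q_y)^\rho.
\end{equation}
\end{lemma}
\begin{proof}
As $\rho$ decreases to zero, $-\rho^{-1}\log G(w)$ increases to the
mutual information of $P$ with input $w$
\citep[Section~5.6]{gallager1968}. The convergence is uniform in $w$ by
Dini's theorem. Since $P$ is nonsingular, mutual information is strictly
concave in $w$. Hence $u\to u_*$, and then $Q\to P$.

At a positive minimizer the partial derivatives of $G(\cdot)$ agree, so
$\sum_yP_{zy}^av_y^\rho$ does not depend on $z$. Its average under $u$
is $G$, so $Q$ is stochastic. The factor $v_y^\rho/G$ cancels in Bayes'
rule, which identifies the posterior. Finally, $\bar Q_y=v_y^{1+\rho}/G$
and $Q_{zy}/\bar Q_y=P_{zy}^a/v_y$, which give \eqref{eq:change}.
\end{proof}

Thus $u>0$ and $Q$ is nonsingular for all large $d$. For the symmetric
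channel this holds in every dimension. There we take $u$ uniform, as
convexity and symmetry of $G(\cdot)$ allow, and $Q$ is again a symmetric
channel.

\section{Selection of Alternatives in Random Directions}
\label{sec:selection}

We treat the R\'enyi and Shannon policies together. In this section,
$u$ is any positive distribution on labels, $Q$ is any nonsingular
stochastic matrix, and $q_0$ is any density bounded above and away from
zero. The \emph{working posterior} $q_k$ is computed as though the prior
were $q_0$ and the channel were $Q$. We write $\Pt$ and $\Et$ for
probability and expectation in that model.

For a label $z$ and a distribution $w$ on labels, let
\[
\ell_z(y)=Q_{zy}/\bar Q_y,\qquad \ell_w=\sum_zw_z\ell_z,\qquad
\bar\ell=\max_{z,y}\ell_z(y),
\]
where $\bar Q_y=\sum_zu_zQ_{zy}>0$. Thus $\ell_u=1$. Let $w_k$ be the
label distribution of question $k$ under $q_k$. Under $\Pt$, the
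response $y$ has conditional probability $\bar Q_y\ell_{w_k}(y)$, and
\begin{equation}\label{eq:update}
q_{k+1}(\theta)=q_k(\theta)\,\ell_{z(\theta)}(y_k)/\ell_{w_k}(y_k).
\end{equation}
Define
\begin{gather*}
A=\max_z\sum_y\bar Q_y\ell_z(y)^2,\qquad \kappa=\kappa_0^{2/3},\\
\kappa_0=\max\Big\{\max_{w:\,\min_zw_z=0}\sum_y\bar Q_y\sqrt{\ell_w(y)},\
\max_{z\ne z'}\sum_y\bar Q_y\sqrt{\ell_z(y)\ell_{z'}(y)}\Big\}.
\end{gather*}
We have $1<A\le\bar\ell$. Since $Q$ is nonsingular and $u>0$, each sum
in $\kappa_0$ is the Bhattacharyya coefficient of two different
distributions. By compactness, $0<\kappa<1$. These constants are
continuous in $(u,Q)$. The constant $A$ will bound how fast the density
at $\theta$ grows, and $\kappa$ how fast one of two separated clusters
of mass disappears.

\subsection{Pursuit Policies}

Let $\Gamma$ be a $2\times d$ matrix of independent standard normal
entries, and let $\phi(\theta)$ be the polar angle of $\Gamma\theta$. A
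\emph{fan} is a division of the circle into two half circles if $m=2$,
or into $m$ arcs with lengths in $(0,\pi)$ if $m\ge3$.

Every fan defines a question. For $m\ge3$, its endpoints positively span
the plane, so they are the outer edge normals of a convex polygon. The
normal cones of the vertices $t_1,\dots,t_m$ are spanned by the arcs.
For $m=2$, use the two ends of a segment. Offer the alternatives
$x_0+\epsilon\Gamma^Tt_z$, with $x_0$ interior to $\X$ and $\epsilon$
small. The label of $\theta$ is then the index of the arc that contains
$\phi(\theta)$.

The next lemma is a special case of the mass partition results of
\citet{pallone2017}; we give a short proof. Call $u$ \emph{balanced} if
$\max_zu_z<1/2$ or $u=(1/2,1/2)$, and let $u_{\min}=\min_zu_z$.

\begin{lemma}\label{lem:fan}
Let $\nu$ be an atomless probability measure on the circle. A fan with
$\nu$-masses $u$ exists if $u$ is balanced, or if some arc $I$ of length
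$\pi/2$ has $\nu(I)>1-u_{\min}$.
\end{lemma}
\begin{proof}
Suppose $u$ is balanced. By continuity, $\nu[\xi,\xi+\pi]=1/2$ for some
$\xi$, which settles $m=2$. For $m\ge3$, lay off arcs of masses
$u_1,\dots,u_m$ counterclockwise from $\xi$, using $\xi+\pi$ as an
endpoint if a partial sum equals $1/2$. An arc inside one of the two half
circles has mass below $1/2$, so it is shorter than $\pi$. At most one
arc, say the $j$th, straddles $\xi+\pi$. Repeat the construction
starting from $\xi+\pi$. The two $j$th arcs are disjoint because
$u_j<1/2$, so one of them is shorter than $\pi$.

In the second case, $\nu[\xi-\pi,\xi]$ passes from below $u_{\min}$ to
above $1-u_{\min}$ as $\xi$ crosses $I$. Choose $\xi\in I$ at which it
equals $(u_1+1-u_m)/2$. This settles $m=2$. For $m\ge3$, lay off the
arcs from $\xi-\pi$. The first ends strictly before $\xi$, the last
starts strictly after $\xi$, and the others lie in $I$.
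\end{proof}

At question $k$, let $\nu$ be the law of $\phi(\theta)$ under $q_k$.
Call $\Gamma$ \emph{feasible} if a fan with $\nu$-masses $u$ exists. The
\emph{pursuit policy} for $(u,Q,q_0)$ acts as follows.
\begin{itemize}
\item If $\Gamma$ is feasible with probability at least $1/2$, it asks a
\emph{fan question}. Draw $\Gamma$ conditional on feasibility, and
select a fan with masses $u$ by any measurable rule. Let $\bar\nu$ be
the sum of $\nu$, its rotation by $\pi$, and the uniform probability on
the circle. Draw $\zeta$ uniformly from $[0,\epsilon_k]$, where
$\epsilon_k=u_{\min}/(2(k+1)^2)$. Move every endpoint counterclockwise
through $\bar\nu$-mass $\zeta$, and ask the resulting question.
\item Otherwise it asks a \emph{scouting question}. The two sides of a
uniformly random hyperplane through the origin receive labels 1 and 2.
Any further alternatives are copies of the second.
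\end{itemize}
The shift is an orientation-preserving homeomorphism of the circle that
commutes with rotation by $\pi$, so it maps fans to fans. It changes
each mass by at most $\epsilon_k$. Hence, at a fan question,
\begin{equation}\label{eq:dither}
|\ell_{w_k}(y)-1|\le\tfrac12(k+1)^{-2}\qquad\text{for all }y.
\end{equation}
The policy does not depend on the horizon $K$. If $u$ is balanced, it
never scouts.

\emph{R\'enyi pursuit} is the policy with $u$, $Q$ and $q_0\propto p_0^a$
as in Section~\ref{subsec:working}. \emph{Shannon pursuit} is the policy
for $(u_*,P,p_0)$. For symmetric noise, Shannon pursuit is entropy
pursuit with a random choice of plane and a vanishing shift. By
\eqref{eq:dither}, the shifts cost a bounded amount of information in
total. The plane must vary: for $d\ge3$, entropy pursuit in a fixed
plane learns only one angle, and its error does not tend to zero.

\subsection{Properties of a Random Question}

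Let $B(x,r)=\{\theta\in\Sph:|\theta-x|\le r\}$. A hyperplane through the
origin and $x$ also passes through $-x$, so we will need the pseudometric
and double caps
\[
\Delta(\theta,x)=\min\{|\theta-x|,|\theta+x|\},\qquad
N(x,r)=\{\theta\in\Sph:\Delta(\theta,x)\le r\}.
\]
A question \emph{cuts} a set if the label is not constant on it.

\begin{lemma}\label{lem:random}
Let $K\ge2$ and $k<K$, and condition on the history before question $k$.
\begin{enumerate}
\item[(a)] If $q_k(N(x,r))\le K^{-3}$, the question cuts $B(x,rK^{-4})$
with probability at most $c/K$.
\item[(b)] Suppose the question is a fan question, $0<\delta\le1$ and
$\Delta(x,x')\ge\delta/2$. With probability at least $1-c/K$, some label
is absent from $B(x,\delta K^{-2})$ or from $B(x',\delta K^{-2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I(x,t)$ be the closed arc of radius $t\le1$ about $\phi(x)$. For
unconditioned $\Gamma$, we claim that
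\begin{align}
\Prob\big(\phi(B(x,r))\not\subset I(x,t)\big)&\le cr/t,\label{eq:g1}\\
\Prob\big(\phi(\theta)\in I(x,t)\cup I(-x,t)\big)
&\le ct/\Delta(\theta,x).\label{eq:g2}
\end{align}
The event in \eqref{eq:g1} requires $r\|\Gamma\|/|\Gamma x|>t/2$. The
ratio $\|\Gamma\|/|\Gamma x|$ has finite mean, because $\Gamma x$ is a
standard planar normal vector independent of the restriction of $\Gamma$
to $x^\perp$. Markov's inequality gives \eqref{eq:g1}.

For \eqref{eq:g2}, we may assume $t\le1/2$. Let $\gamma$ be the angle
between $\theta$ and $x$, so that
$\sin\gamma\ge\Delta(\theta,x)/\sqrt2$. Write
$\Gamma\theta=(\cos\gamma)\Gamma x+(\sin\gamma)h$, with $h$ standard
normal and independent of $\Gamma x$. Let $h_1$ and $h_2$ be the
components of $h$ along and across $\Gamma x$. The event requires
$|h_2|\sin\gamma\le t|\Gamma\theta|$, and hence
$|h_2|\sin\gamma\le2t(|\Gamma x|+|h_1|)$. This has probability at most
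$ct/\sin\gamma$.

Conditioning on feasibility at most doubles probabilities and
expectations of nonnegative variables. For (a), the hypothesis forces
$r<\sqrt2$. A scouting question cuts the cap with probability at most
$crK^{-4}$. For a fan question, let $I=I(x,rK^{-3})$. By \eqref{eq:g1},
$\phi$ maps the cap into $I$ except with probability $c/K$. Applying
\eqref{eq:g2} to the points outside $N(x,r)$ gives
$\E\bar\nu(I)\le cK^{-3}$. Given $\Gamma$, each shifted endpoint lands
in $I$ with probability at most
$\bar\nu(I)/\epsilon_k\le cK^2\bar\nu(I)$. This proves (a).

For (b), take $t=\delta/K$. Except with probability $c/K$, the two caps
map into $I(x,t)$ and $I(x',t)$, and these arcs are disjoint modulo
$\pi$. An arc on which every label occurs contains at least $m-1$
endpoints of the fan. The two arcs cannot both do so. For $m\ge3$ this
is because $2(m-1)>m$, and for $m=2$ it is because the endpoints are
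antipodal.
\end{proof}

Let $F_k$ be the number of scouting questions among the first $k$. These
questions are rare, at a rate that does not deteriorate with dimension.

\begin{lemma}\label{lem:scout}
There is an absolute constant $c_0\in(0,1)$ such that, with
$\kappa_1=1-c_0u_{\min}(1-\kappa_0)$, we have
$\Pt(F_K\ge f)\le c\kappa_1^f$ for all $K$ and $f$.
\end{lemma}
\begin{proof}
For a single point $\theta$, the mean of $|\Gamma(\theta-x)|/|\Gamma x|$
is at most an absolute constant times $|\theta-x|$. So is the
probability that $\phi(\theta)\notin I(x,\pi/4)$. Choose $x$ with
$\int|\theta-x|\,q_k(d\theta)\le\sigma(q_k)$. Markov's inequality and
Lemma~\ref{lem:fan} then show that the policy scouts only when
$\sigma(q_k)\ge s$, where $s$ is a small absolute multiple of
$u_{\min}$.

Partition $\Sph$ into finitely many small cells, each with a marked
point. Call two cells distant if their marked points are at least $s/4$
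apart. Take the cells so small that a random hyperplane separates any
two distant cells with probability at least $s/16$, and that points at
distance at least $s/2$ lie in distant cells. Let
\[
\Psi_k=\sum_{(U,U')\text{ distant}}\sqrt{q_k(U)q_k(U')}.
\]
If $\sigma(q_k)\ge s$, two independent draws from $q_k$ are at least
$s/2$ apart with probability at least $s/4$, so $\Psi_k\ge s/4$.

Given the question, \eqref{eq:update} shows that each term of $\Psi_k$
is multiplied in expectation by
$\sum_y\bar Q_y\sqrt{\ell_w(y)\ell_{w'}(y)}$, where $w$ and $w'$ are the
label distributions in the two cells. This factor is at most one. It is
at most $\kappa_0$ when a scouting question separates the cells. Thus
$\Psi_k\kappa_1^{-F_k}$ is a supermartingale for
$\kappa_1=1-(s/16)(1-\kappa_0)$. Stopping it just before the $f$th
scouting question gives
$\Pt(F_K\ge f)\le(4/s)\Psi_0\kappa_1^{f-1}$.
\end{proof}

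\subsection{Concentration of the Working Posterior}

Each location goes through two phases. While its neighborhood carries
little mass, questions seldom cut it, so no information is spent on
finer scales there. Once the neighborhood carries substantial mass, we
start a clock, and competition between nearby locations dies out at
rate $\kappa$.

Fix a large $K$ and write $F=F_K$. Let $J=\lceil K\log_2(m/\kappa)\rceil$.
The \emph{scales} are $\delta=1,1/2,\dots,2^{-J}$. At each scale, take a
maximal $\delta K^{-2}$-separated subset of $\Sph$, and partition $\Sph$
into cells $U$ by nearest center $x_U$. There are
$\lesssim\delta^{-D}$ cells, and $U\subset B(x_U,\delta K^{-2})$.

Two cells form a \emph{$\delta$-pair} $(U,U')$ if
$\delta/2\le\Delta(x_U,x_{U'})\le3\delta$. The pair is \emph{near} if
$|x_U-x_{U'}|\le3\delta$, and \emph{opposite} otherwise. We use the
following immediate facts.
\begin{itemize}
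\item Two points with $\delta\le\Delta(\theta,\theta')<2\delta$ lie in
the cells of a $\delta$-pair.
\item Points in the cells of a near pair are within $4\delta$ of each
other. For an opposite pair, $U'\subset B(-x_U,4\delta)$.
\item Each cell belongs to $\lesssim1$ pairs.
\end{itemize}

For each cell, define shrinking neighborhoods and a stopping time by
\begin{gather*}
N_k(U)=N\big(x_U,\,4\delta K^3(2K-k)\big)\qquad(0\le k\le K),\\
T_U=\min\big(\{k<K:\ q_k(N_k(U))>K^{-3}\}\cup\{K\}\big).
\end{gather*}
Every $N_k(U)$ has radius at least $4\delta K^4$. By
Lemma~\ref{lem:random}(a), when $k<T_U$,
\begin{equation}\label{eq:uncut}
\text{question $k$ cuts $B(x_U,4\delta)$ or $B(-x_U,4\delta)$ with
probability at most $c/K$.}
\end{equation}
Finally, with sums over the cells at scale $\delta$, let
\[
\omega_k(\delta)=\sum_U\Pt(T_U=k)\quad(k<K),\qquad
\omega_K(\delta)=\sum_U\Et\big[q_K(U);\,T_U=K\big].
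\]
Each point lies in $\lesssim1$ of the sets $N_0(U)$ at a given scale.
Hence, for $k<K$, the number of cells with $T_U=k$ is always
$\lesssim1$. In particular, $\omega_k(\delta)\lesssim1$ for all
$k\le K$.

The next two lemmas describe the two phases.

\begin{lemma}\label{lem:density}
For every scale $\delta$ and every $k\le K$,
\[
\sum_U\Et\big[q_k(\theta);\ \theta\in U,\ T_U\ge k\big]\lesssim\delta^{-D}.
\]
Also, $\Et[\sup q_K]\le cm^K$.
\end{lemma}
\begin{proof}
Let $H_j=\sup_Uq_j$. Given question $j$, \eqref{eq:update} bounds the
expectation of $H_{j+1}$ by $H_j\sum_y\max_zQ_{zy}$, where $z$ ranges
over the labels that occur on $U$. The sum is one if $U$ is not cut, and
it is at most $m$ in any case. By \eqref{eq:uncut},
\[
\Et[H_k;\,T_U\ge k]\le(1+c/K)^kH_0\le c.
\]
Given the history, the expectation of $q_k(\theta)\ind(\theta\in U)$ is
$\int_Uq_k^2\,d\lambda\le H_k$. Summing over the cells proves the first
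claim. The same one-step bound with $\Sph$ in place of $U$ proves the
second.
\end{proof}

Let $\hat\theta$ be a fresh draw from $q_K$. Under $\Pt$, and given the
history, $\theta$ and $\hat\theta$ are independent with law $q_K$. Let
$\mathcal O$ be the event that $\Delta(\theta,\hat\theta)<2^{-J}$ or
that $(\theta,\hat\theta)$ lies in an opposite pair at some scale.
Outside $\mathcal O$, it lies in a near pair at some scale.

\begin{lemma}\label{lem:pairs}
For every scale $\delta$ and every $k\le K$,
\begin{equation}\label{eq:pairs}
\sum_{\delta\text{-pairs}}
\Et\big[\kappa^F\,q_K(U)\,q_K(U')^{1/3};\ T_U=k\big]
\lesssim\kappa^{K-k}\,\omega_k(\delta).
\end{equation}
Moreover,
\begin{equation}\label{eq:opposite}
\Et[\kappa^F;\,\mathcal O]\lesssim\kappa^K.
\end{equation}
\end{lemma}
\begin{proof}
Consider three sets of positive $q_j$-mass, with label distributions
$w,w',w''$ at question $j$. By \eqref{eq:update}, the geometric mean of
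their masses is multiplied in expectation by
\begin{equation}\label{eq:three}
\sum_y\bar Q_y\big(\ell_w(y)\ell_{w'}(y)\ell_{w''}(y)\big)^{1/3}
\le\Big(\sum_y\bar Q_y\sqrt{\ell_w(y)\ell_{w'}(y)}\Big)^{2/3}\le1.
\end{equation}
This is H\"older's inequality, and it applies to any two of the three
sets. A geometric mean that reaches zero stays there.

Fix a $\delta$-pair, and apply \eqref{eq:three} to $U$, $U'$ and $\Sph$.
The geometric mean is $\Phi_j=(q_j(U)q_j(U'))^{1/3}$. At a fan question,
Lemma~\ref{lem:random}(b) shows that $U$ or $U'$ lacks a label, except
with probability $c/K$. Use that set and $\Sph$ in the middle term of
\eqref{eq:three}. By \eqref{eq:dither}, the expected factor is at most
$\kappa(1+(j+1)^{-2}+c/K)$. At a scouting question it is at most one.
The correction factors have a bounded product, so
\begin{equation}\label{eq:phi}
\Et\big[\kappa^F\Phi_K\mid\text{history before question }k\big]
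\le c\,\kappa^{K-k}\Phi_k.
\end{equation}
For $k<K$, \eqref{eq:pairs} follows because
$q_K(U)q_K(U')^{1/3}\le\Phi_K$, $\Phi_k\le1$, and each cell belongs to
$\lesssim1$ pairs. For $k=K$, it follows from the definition of
$\omega_K$.

Now fix an opposite pair and write $T=T_U$. Apply \eqref{eq:three} to
$U$, $U'$ and $N_0(U)$, with geometric mean
$\Phi'_j=\Phi_j\,q_j(N_0(U))^{1/3}$. If neither cap in \eqref{eq:uncut}
is cut, their labels differ, since no label occupies more than a
halfspace. In that case $U$ and $U'$ have different constant labels. The
expected factor at any question $j<T$ is therefore at most
$\kappa(1+c/K)$. Optional stopping gives
\[
\Et[\kappa^{-T}\Phi'_T]\le c\,\Phi'_0\le c\,q_0(N_0(U)).
\]
If $T<K$, then $q_T(N_0(U))>K^{-3}$, so $\Phi_T\le K\Phi'_T$, and we
continue with \eqref{eq:phi}. If $T=K$, then
$q_K(U)q_K(U')\le\Phi'_K$. Together these give
\[
\Et\big[\kappa^Fq_K(U)q_K(U')\big]\le cK\kappa^K\,q_0(N_0(U)).
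\]
The masses $q_0(N_0(U))$ sum to $\lesssim1$ over all pairs and scales.
Finally, Lemma~\ref{lem:density} gives
$\Pt(\Delta(\theta,\hat\theta)<2^{-J})\le cm^K2^{-JD}\le c\kappa^K$.
This proves \eqref{eq:opposite}.
\end{proof}

\section{Misclassification Error of the Optimal Policy}\label{sec:error}

Competing locations disappear at the rate $\kappa$, which does not
deteriorate with dimension. The growth of the density enters the error
only through its $\rho$th power, and $\rho$ is small when $d$ is large.
The first effect dominates when
\begin{equation}\label{eq:star}
A\,\kappa^{\,d-2}<1.
\end{equation}

\begin{theorem}\label{thm:main}
There is a number $d_0$, depending only on $P$, such that for every
$d\ge d_0$ the error $\Err_K^{\mathrm R}$ of R\'enyi pursuit satisfies
\[
cK^{-\rho}G^K\le\Err_K^*\le\Err_K^{\mathrm R}\lesssim G^K.
\]
In particular,
\[
\log\Err_K^*=-K\,E_0\Big(\frac1{d-1}\Big)+O(\log K).
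\]
The same conclusions hold in any dimension for which $u$ is positive and
balanced, $Q$ is nonsingular, and \eqref{eq:star} holds.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let
$L_k=\prod_{j<k}\ell_{z_j}(y_j)$. By \eqref{eq:change}, the true joint
law of $\theta$, the history and $\hat\theta$ has density
$(p_0(\theta)/q_0(\theta))\,G^KL_K^\rho$ relative to $\Pt$. By
Lemma~\ref{lem:spread}, it suffices to prove
\begin{equation}\label{eq:goal}
\Et\big[L_K^\rho\,|\theta-\hat\theta|\big]\lesssim1.
\end{equation}

We use three estimates. First, given $\theta$ and the history before
question $k$, the $\Pt$-expectation of $L_K$ is at most $A^{K-k}L_k$.
Second, \eqref{eq:update} and \eqref{eq:dither} give
\begin{equation}\label{eq:L}
L_k=\frac{q_k(\theta)}{q_0(\theta)}\prod_{j<k}\ell_{w_j}(y_j)
\le c\,\bar\ell^{\,F_k}q_k(\theta).
\end{equation}
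Third, for any event $\mathcal B$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Et[L_K^\rho;\mathcal B]\le\Et[L_K;\mathcal B]^\rho\,\Pt(\mathcal B)^{1-\rho}.
\end{equation}
For integers $t,f\ge0$, define
\[
\beta(t,f)=\big(A^t\bar\ell^{\,f}\big)^\rho\,
\min\{\kappa^{t-f},\kappa_1^f\}^{1-\rho}.
\]

Fix a scale $\delta$ and integers $k,f\le K$. Let $\mathcal B$ be the
event that $F=f$ and $(\theta,\hat\theta)$ lies in a near $\delta$-pair
$(U,U')$ with $T_U=k$. The first two estimates and
Lemma~\ref{lem:density} give
\[
\Et[L_K;\mathcal B]
\le A^{K-k}\sum_U\Et[L_k;\ \theta\in U,\ T_U\ge k,\ F_k\le f]
\lesssim A^{K-k}\,\bar\ell^{\,f}\,\delta^{-D}.
\]
Inequality \eqref{eq:pairs} and Lemma~\ref{lem:scout} give
$\Pt(\mathcal B)\lesssim\min\{\kappa^{K-k-f},\kappa_1^f\}$. On
$\mathcal B$ we have $|\theta-\hat\theta|\le4\delta$. Since $D\rho=1$,
the powers of $\delta$ cancel when we apply \eqref{eq:holder}, and
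\[
\Et\big[L_K^\rho\,|\theta-\hat\theta|;\,\mathcal B\big]\lesssim\beta(K-k,f).
\]

Next let $\mathcal B=\mathcal O\cap\{F=f\}$. Here $\Et L_K\le A^K$, and
\eqref{eq:opposite} and Lemma~\ref{lem:scout} give
$\Pt(\mathcal B)\lesssim\min\{\kappa^{K-f},\kappa_1^f\}$. This event
contributes $\lesssim\beta(K,f)$ to \eqref{eq:goal}.

These $O(K^3)$ events cover all outcomes, so it remains to check that
$\beta\le1$. If $u$ is balanced, only $f=0$ occurs, and
$\beta(t,0)=(A\kappa^{d-2})^{\rho t}\le1$ under \eqref{eq:star}. In
general, let $\kappa_2=\max\{\kappa,\kappa_1\}^{1/3}$. One of $t-f$ and
$f$ is at least $(t+f)/3$, and $A\le\bar\ell$. Hence
\[
\beta(t,f)\le\big(\bar\ell^{\,\rho}\kappa_2^{1-\rho}\big)^{t+f}.
\]
By Lemmas~\ref{lem:tilt} and~\ref{lem:scout}, as $d\to\infty$ the
constant $\bar\ell$ stays bounded and $\kappa_2$ tends to a limit below
one. The base is therefore below one for all $d\ge d_0$, where $d_0$
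depends only on $P$.
\end{proof}

For pairwise comparisons with symmetric noise, the threshold can be
taken independent of the noise level.

\begin{corollary}\label{cor:bsc}
Let $m=2$, and let each response be wrong with probability
$\varepsilon\in[0,1/2)$. For every $d\ge14$,
\[
\Err_K^*=\Big[2^{-1/(d-1)}
\big(\varepsilon^{(d-1)/d}+(1-\varepsilon)^{(d-1)/d}\big)^{d/(d-1)}\Big]^K
e^{O(\log K)}.
\]
\end{corollary}
\begin{proof}
The bracket is $G(1/2,1/2)$. For any nonsingular binary symmetric $Q$
with uniform $u$, the ratios $\ell_z(y)$ equal $1\pm\tau$ for some
$\tau\in(0,1]$. Then $A=1+\tau^2$, and
\[
\kappa_0^2=\max\Big\{\frac{1+\sqrt{1-\tau^2}}2,\ 1-\tau^2\Big\}
\le1-\frac{\tau^2}4.
\]
Hence $A\kappa^{12}=A\kappa_0^8\le(1+\tau^2)e^{-\tau^2}<1$, and
\eqref{eq:star} holds for $d\ge14$.
\end{proof}

\section{Policy Comparison}\label{sec:compare}

We now measure Shannon pursuit against the optimum. Throughout this
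section, $P$ is the symmetric channel with $0<\alpha<1$, and the
notation of Section~\ref{sec:selection} refers to Shannon pursuit. Thus
$u$ is uniform, $Q=P$, $q_k=p_k$, $\Pt=\Prob$ and $F=0$. Define
\[
\psi(s)=\log\sum_yP_{zy}(mP_{zy})^{-s},\qquad R(s)=-\psi(s)/s,\qquad
g=e^{\psi(\rho)}.
\]
These do not depend on $z$. The number $R(s)$ is the R\'enyi divergence
of order $1-s$ between a row of $P$ and the uniform distribution. The
function $\psi$ is strictly convex, with $\psi(0)=0$ and $\psi'(0)=-C$.
Its second derivative $V=\psi''(0)>0$ is the channel dispersion.

Under any policy, $L_k=\prod_{j<k}mP_{z_jy_j}$ is a product of
independent, identically distributed factors. Their logarithms are
bounded and have mean $C$, and $\E L_k^{-\rho}=g^k$. Under Shannon
pursuit, the equality in \eqref{eq:L} and \eqref{eq:dither} show that
\begin{equation}\label{eq:comparable}
c^{-1}L_k\le p_k(\theta)\le cL_k.
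\end{equation}

\subsection{Expected Error}

\begin{theorem}\label{thm:shannon}
For every $d\ge2$, the error $\Err_K^{\mathrm S}$ of Shannon pursuit
satisfies $\Err_K^{\mathrm S}\lesssim\max\{g,\kappa\}^K$. If
\eqref{eq:star} holds for $Q=P$, then
\[
\log\Err_K^{\mathrm S}=K\log g+O(\log K).
\]
This is the case for all large $d$, and for all $d\ge14$ when $m=2$.
\end{theorem}
\begin{proof}
Write $\sigma_k=\E\sigma(p_k)$. By Lemma~\ref{lem:spread}, we may prove
the bounds for $\sigma_K$.

\emph{Upper bound.} Let $\mathcal D_k(\delta)$ be the event that
$p_j(N(\theta,\delta))\le K^{-3}$ for all $j<k$. If $T_U=k$ and
$\theta\in N_k(U)$, then $\mathcal D_k(\delta)$ occurs, because
$N(\theta,\delta)\subset N_j(U)$ for every $j<k$. When $T_U=k<K$, the
posterior probability of $N_k(U)$ exceeds $K^{-3}$. Also
$U\subset N_K(U)$, and each point lies in $\lesssim1$ of the
neighborhoods. Therefore
\begin{equation}\label{eq:omegaD}
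\omega_k(\delta)\lesssim\Prob(\mathcal D_k(\delta))\qquad(k\le K).
\end{equation}

Condition on $\theta$, and let $S=B(\theta,\delta K^{-4})$. Let $M_k$
count the questions $j<k$ that cut $S$ while
$p_j(N(\theta,\delta))\le K^{-3}$. The ratio $p_j(\theta)/p_j(S)$
changes only when $S$ is cut, and then grows by at most the factor
$\Lambda=\max P_{zy}/\min P_{zy}$. On $\mathcal D_k(\delta)$, we thus
have $p_k(\theta)\le c\Lambda^{M_k}/\lambda(S)$. By
\eqref{eq:comparable},
\[
\ind(\mathcal D_k(\delta))\lesssim\delta^{-1}\Lambda^{\rho M_k}L_k^{-\rho}.
\]
The policy's randomization is independent of $\theta$. By
Lemma~\ref{lem:random}(a), each question adds to $M_k$ with conditional
probability at most $c/K$. Given $\theta$ and the question, the new
factor of $L_k^{-\rho}$ has mean $g$. Hence
$\E[\Lambda^{\rho M_k}L_k^{-\rho}]\le(1+c/K)^kg^k$, and
\eqref{eq:omegaD} gives $\delta\,\omega_k(\delta)\lesssim g^k$. Now
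Lemma~\ref{lem:pairs} yields
\[
\sigma_K=\E|\theta-\hat\theta|
\lesssim\kappa^K+\sum_\delta\sum_{k\le K}\delta\,\kappa^{K-k}\omega_k(\delta)
\lesssim\max\{g,\kappa\}^K.
\]

\emph{Lower bound.} Assume \eqref{eq:star}. Then $d\ge3$, and Jensen's
inequality gives $g\ge A^{-\rho}>\kappa$. We first show that
\begin{equation}\label{eq:omegasigma}
\delta\,\omega_k(\delta)\lesssim\sigma_k\qquad(k\le K).
\end{equation}
This is clear for $k=0$. If $T_U=k\ge1$, then
$p_{k-1}(N_{k-1}(U))\le K^{-3}$, so
$p_k(N_{k-1}(U))\le2\bar\ell K^{-3}\le1/2$. Points of $N_k(U)$ are at
distance at least $\delta$ from points outside $N_{k-1}(U)$. For $k<K$,
it follows that $\sigma(p_k)\ge\delta K^{-3}/2$ whenever some cell has
$T_U=k$, and there are $\lesssim1$ such cells. For $k=K$, it follows
that $\sigma(p_K)\ge(\delta/2)\sum_Up_K(U)\,\ind(T_U=K)$. This proves
\eqref{eq:omegasigma}.

For any point $x$, the sphere is covered by $N(x,2^{-J})$ and the cells
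$U'$ that form a pair with a cell containing $x$. By H\"older's
inequality and $1-\rho\ge1/3$,
\[
\int_{U'}p_K^{1-\rho}\,d\lambda\le\lambda(U')^\rho\,p_K(U')^{1-\rho}
\le c\,\delta\,p_K(U')^{1/3}.
\]
Likewise, the integral over $N(x,2^{-J})$ is at most
$c2^{-J}\le c\kappa^K$. Average over $x$ drawn from $p_K$, and apply
\eqref{eq:pairs} and \eqref{eq:omegasigma}. With \eqref{eq:comparable},
this gives
\begin{equation}\label{eq:convolution}
g^K=\E L_K^{-\rho}\le c\,\E\int p_K^{1-\rho}\,d\lambda
\lesssim\sum_{k\le K}\kappa^{K-k}\sigma_k.
\end{equation}

The policy does not depend on the horizon, so \eqref{eq:convolution}
also holds at $K'=K+\lceil b\log K\rceil$, for any constant $b$. By the
upper bound already proved, the terms with $k<K$ contribute at most
$K^c(\kappa/g)^{K'-K}g^{K'}$, including the polynomial factor. Here $c$
does not depend on $b$ once $K'\le2K$. For $b$ large, this contribution
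is at most $g^{K'}/2$. Bayes error cannot increase with more data, so
$\sigma_k\le c\sigma_K$ for $k\ge K$. The remaining terms therefore give
$g^{K'}\lesssim\sigma_K$, and hence $g^K\lesssim\sigma_K$.

Finally, $A$ and $\kappa$ do not depend on $d$ here, so \eqref{eq:star}
holds for large $d$. The case $m=2$ was checked in the proof of
Corollary~\ref{cor:bsc}.
\end{proof}

\begin{corollary}\label{cor:gap}
For all large $d$, and for all $d\ge14$ when $m=2$,
\[
\lim_{K\to\infty}\frac{-\log\Err_K^*}{K}=\frac{R(1/d)}{d-1}
\ >\ \frac{R(1/(d-1))}{d-1}
=\lim_{K\to\infty}\frac{-\log\Err_K^{\mathrm S}}{K}.
\]
As $d\to\infty$, the difference is $V/(2d^3)+O(d^{-4})$.
\end{corollary}
\begin{proof}
For uniform $u$, direct substitution gives $\log G=(1+\rho)\psi(1/d)$.
The two limits now follow from Theorems~\ref{thm:main}
and~\ref{thm:shannon}. The function $R$ is strictly decreasing because
$\psi$ is strictly convex and $\psi(0)=0$. It is smooth near zero with
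$R'(0)=-V/2$, and $1/(d-1)-1/d=1/(d(d-1))$.
\end{proof}

For example, take pairwise comparisons with $d=20$ and $\alpha=0.7$, a
noise level used in the experiments of \citet{pallone2017}. Then
$C\approx0.2704$, $R(1/20)\approx0.2607$ and $R(1/19)\approx0.2601$. No
policy, including their knowledge gradient policy, can improve on the
exponent of Shannon pursuit by more than about $0.2$ percent.

\subsection{Almost Sure Error}

The shortfall of Shannon pursuit comes from rare response sequences.
Along almost every sequence it has the best possible rate, in every
dimension.

\begin{theorem}\label{thm:as}
Let $d\ge2$. Under any policy, and for any estimates $\hat\theta_K$,
almost surely
\[
\liminf_{K\to\infty}\frac1K\log e(\theta,\hat\theta_K)\ge-\frac C{d-1}.
\]
Under Shannon pursuit, with $\hat\theta_K$ drawn from $p_K$, the limit
exists and equals $-C/(d-1)$ almost surely.
\end{theorem}
\begin{proof}
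We may replace $e$ by Euclidean distance. Fix a small $\eta>0$. The true
law has density $L_K$ relative to the law in which all responses are
uniform and independent of everything else. Under that law,
$\hat\theta_K$ is independent of $\theta$. Hence
\[
\Prob\big(|\theta-\hat\theta_K|\le e^{-K(C+2\eta)/D}\big)
\le\Prob\big(L_K>e^{K(C+\eta)}\big)+ce^{-\eta K}.
\]
This is summable by Hoeffding's inequality, and the Borel--Cantelli lemma
proves the first claim.

For the second, let $\delta_*=e^{-K(C-3\eta)/D}$ and
$k=\lceil(1-\eta/C)K\rceil$. If $|\theta-\hat\theta_K|>4\delta_*$, then
either $\mathcal O$ occurs, or the two points lie in a near
$\delta$-pair $(U,U')$ with $\delta>\delta_*$. By
Lemma~\ref{lem:pairs}, the event $\mathcal O$ and the pairs with $T_U<k$
have exponentially small probability. So does the event
$p_k(\theta)<e^{K(C-2\eta)}$, by \eqref{eq:comparable} and Hoeffding's
inequality. By Lemma~\ref{lem:density} and Markov's inequality, what
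remains has probability
$\lesssim\delta_*^{-D}e^{-K(C-2\eta)}=e^{-\eta K}$. Apply the
Borel--Cantelli lemma again, and let $\eta$ tend to zero.
\end{proof}

\section{Conclusion}

In sufficiently high dimension, the fully adaptive misclassification
problem has an essentially greedy solution, up to a factor polynomial in
the number of questions. The quantity to pursue is R\'enyi entropy of
order $(d-1)/d$. In practice, this means raising the posterior to that
power before balancing the alternatives, and choosing the plane of each
question at random. Under symmetric noise, Shannon pursuit is optimal in
almost sure rate and strictly suboptimal in expectation. Its loss in the
exponent is small, which supports the numerical recommendation of
\citet{pallone2017}.

Several questions remain. The lower bound holds in every dimension, but
we have matched it only above a threshold, and we do not know whether a
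threshold is necessary. Our polynomial factors depend on $d$ and are too
large to be informative for short questionnaires. We have not addressed
the cost of computing the posterior quantiles that the policies use.
Finally, Theorem~\ref{thm:main} supplies the benchmark for the knowledge
gradient policy, but we have not determined that policy's own exponent.

\begin{thebibliography}{99}

\bibitem[Ar{\i}kan(1996)]{arikan1996}
E.~Ar{\i}kan. An inequality on guessing and its application to
sequential decoding. \emph{IEEE Transactions on Information Theory},
42(1), 1996.

\bibitem[Arimoto(1977)]{arimoto1977}
S.~Arimoto. Information measures and capacity of order $\alpha$ for
discrete memoryless channels. In \emph{Topics in Information Theory}.
North-Holland, 1977.

\bibitem[Bunte and Lapidoth(2014)]{bunte2014}
C.~Bunte and A.~Lapidoth. On the listsize capacity with feedback.
\emph{IEEE Transactions on Information Theory}, 60(11), 2014.

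\bibitem[Burnashev and Zigangirov(1974)]{burnashev1974}
M.~V. Burnashev and K.~Sh. Zigangirov. An interval estimation problem
for controlled observations. \emph{Problems of Information
Transmission}, 10(3), 1974.

\bibitem[Canal et~al.(2019)]{canal2019}
G.~Canal, A.~Massimino, M.~Davenport, and C.~Rozell. Active embedding
search via noisy paired comparisons. In \emph{International Conference
on Machine Learning}, 2019.

\bibitem[Chen et~al.(2017)]{chen2017}
L.~Chen, H.~Hassani, and A.~Karbasi. Near-optimal active learning of
halfspaces via query synthesis in the noisy setting. In \emph{AAAI
Conference on Artificial Intelligence}, 2017.

\bibitem[Gallager(1968)]{gallager1968}
R.~G. Gallager. \emph{Information Theory and Reliable Communication}.
Wiley, 1968.

\bibitem[Horstein(1963)]{horstein1963}
M.~Horstein. Sequential transmission using noiseless feedback.
\emph{IEEE Transactions on Information Theory}, 9(3), 1963.

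\bibitem[Houlsby et~al.(2011)]{houlsby2011}
N.~Houlsby, F.~Husz\'ar, Z.~Ghahramani, and M.~Lengyel. Bayesian active
learning for classification and preference learning. arXiv:1112.5745,
2011.

\bibitem[Jedynak et~al.(2012)]{jedynak2012}
B.~Jedynak, P.~I. Frazier, and R.~Sznitman. Twenty questions with noise:
Bayes optimal policies for entropy loss. \emph{Journal of Applied
Probability}, 49(1), 2012.

\bibitem[Li and El~Gamal(2015)]{li2015}
C.~T. Li and A.~El~Gamal. An efficient feedback coding scheme with low
error probability for discrete memoryless channels. \emph{IEEE
Transactions on Information Theory}, 61(6), 2015.

\bibitem[Merhav(2014)]{merhav2014}
N.~Merhav. Exponential error bounds on parameter modulation--estimation
for discrete memoryless channels. \emph{IEEE Transactions on Information
Theory}, 60(2), 2014.

\bibitem[Nadagouda et~al.(2026)]{nadagouda2026}
N.~Nadagouda, N.~Ahad, M.~Tucker, and M.~A. Davenport. Active query
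synthesis for preference learning. arXiv:2605.26072, 2026.

\bibitem[Nowak(2011)]{nowak2011}
R.~D. Nowak. The geometry of generalized binary search. \emph{IEEE
Transactions on Information Theory}, 57(12), 2011.

\bibitem[Pallone et~al.(2017)]{pallone2017}
S.~N. Pallone, P.~I. Frazier, and S.~G. Henderson. Bayes-optimal entropy
pursuit for active choice-based preference learning. arXiv:1702.07694,
2017.

\bibitem[Sahai(2008)]{sahai2008}
A.~Sahai. Why do block length and delay behave differently if feedback
is present? \emph{IEEE Transactions on Information Theory}, 54(5), 2008.

\bibitem[Shayevitz and Feder(2011)]{shayevitz2011}
O.~Shayevitz and M.~Feder. Optimal feedback communication via posterior
matching. \emph{IEEE Transactions on Information Theory}, 57(3), 2011.

\bibitem[Shayevitz and Feder(2016)]{shayevitz2016}
O.~Shayevitz and M.~Feder. A simple proof for the optimality of
randomized posterior matching. \emph{IEEE Transactions on Information
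Theory}, 62(6), 2016.

\bibitem[Toubia et~al.(2004)]{toubia2004}
O.~Toubia, J.~R. Hauser, and D.~I. Simester. Polyhedral methods for
adaptive choice-based conjoint analysis. \emph{Journal of Marketing
Research}, 41(1), 2004.

\bibitem[Waeber et~al.(2013)]{waeber2013}
R.~Waeber, P.~I. Frazier, and S.~G. Henderson. Bisection search with
noisy responses. \emph{SIAM Journal on Control and Optimization}, 51(3),
2013.

\bibitem[Zhou and Hero(2021)]{zhou2021}
L.~Zhou and A.~Hero. Achievable resolution limits for the noisy adaptive
20 questions problem. arXiv:2105.00265, 2021.

\end{thebibliography}

\end{document}
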